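# Cutting Planes Quasi-Polynomially Simulates Stabbing Planes at Any Precision, and Unary Linear Resolution Simulates Both

Claude

*Autonomous unpublished manuscript*

## Abstract

Branching and cutting are the two basic ways to prove that a 0–1 program is infeasible. The known simulations of branching by cutting, and of cutting by reasoning with linear equations, require small coefficients. In this paper, we remove both restrictions by adapting the method with which Feng et al. (2024) perform iterated addition at logarithmic precision. We prove that every Stabbing Planes refutation of size $S$, with arbitrary coefficients, yields a Cutting Planes refutation of size $S^{O(\log S)}$. This settles the large-coefficient case left open by Fleming et al. (2021). We further prove that resolution over linear equations with *unary* coefficients polynomially simulates Cutting Planes with *binary* coefficients on CNF formulas. It also quasi-polynomially simulates resolution over arbitrary integer inequalities and equations.

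## 1 Introduction

Integer programming solvers certify infeasibility by adding cuts and by branching on linear inequalities. Cutting Planes (CP) models the first operation (Chvátal, 1973; Cook et al., 1987), and Stabbing Planes (SP) models the second. Beame et al. (2018) showed that SP polynomially simulates CP and asked about the converse.

Dadush and Tiwari (2020) gave quasi-polynomial CP refutations of the Tseitin formulas, the proposed separating example. Fleming et al. (2021) then converted any SP refutation of size $S$ with coefficients of magnitude at most $W$ into a CP refutation of size $S(Wn)^{\log S}$. However, $W$ can be exponential in $S$, so an exponential separation remained possible.

A similar restriction appears one level higher. Raz and Tzameret (2008) showed that resolution over linear equations, R(lin), simulates CP and its clausal extension R(CP) when coefficients are polynomially bounded. For large coefficients the evidence was negative. The equation $1+\sum_i2^ix_i=0$ is trivial for CP but exponentially hard for resolution over linear equations (Part and Tzameret, 2021). This equation is not a CNF, and to our knowledge the question for CNFs has remained open.

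In this paper, we treat both restrictions as questions of **numerical precision**. Evaluating a linear form at a Boolean point is an iterated addition. To perform iterated addition in a Transformer, Feng et al. (2024) sum blocks of logarithmically many digit columns, and determine each carry from the nearest block that does not merely propagate it. We use this digit-by-digit view inside proofs. Table 1 summarizes the results.

| Given refutation | Simulated in | Earlier simulation requires | This paper, any coefficients |
|---|---|---|---|
| SP | CP | small coefficients | $S^{O(\log S)}$ |
| Split cuts | CP | small coefficients | $S^{O(1)}$ |
| CP | unary R(lin) | small coefficients | $S^{O(1)}$ |
| R(CP) | unary R(lin) | small coefficients | $2^{(\log S)^{O(1)}}$ |

*Table 1: Size of the simulating refutation, where $S$ is the bit size of the given one. The last two rows concern CNF formulas.*

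## 2 Preliminary

A *form* is an expression $f=a_0+\sum_{i=1}^na_ix_i$ with integer coefficients, where $a_0$ counts as a coefficient. We write $\|f\|=\sum_{i=0}^n|a_i|$ and $N=n+1$. Logarithms are binary.

Suppose that all coefficients of $f$ lie in $[-2^J,2^J)$. For $0\le j\le J$, the *prefix* $f^{(j)}$ replaces every coefficient $a_i$ by $\lfloor a_i/2^j\rfloor$. Then $f^{(0)}=f$, $\|f^{(j)}\|\le\|f\|$, and $f^{(J)}$ has coefficients in $\{-1,0\}$. Moreover,

$$f^{(j)}=2f^{(j+1)}+d_j,\tag{1}$$

$$f=2^jf^{(j)}+\tau_j,\tag{2}$$

$$(f+g)^{(j)}=f^{(j)}+g^{(j)}+\gamma_j.\tag{3}$$

The column sum $d_j$ and the carry form $\gamma_j$ have coefficients in $\{0,1\}$, and $\gamma_0=0$. The remainder satisfies $0\le\tau_j\le N(2^j-1)$ on $[0,1]^n$.

By (2), a prefix determines whether $f\ge0$ unless its value lies in the short window

$$U=\{-N,\dots,-1\}.$$

A prefix in $U$ plays the role of a block that propagates a carry. Appendix A discusses related work and the origins of our tools.

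## 3 Problem Setup

All variables are Boolean. Clauses are nonempty and mention each variable at most once. A clause $C$ is written as $g_C\ge0$, where $g_C$ is the sum of its literals minus one and $\neg x_i$ is read as $1-x_i$. Size means total bit length, with numbers in binary unless stated otherwise. We assume $S>n\ge1$ throughout.

**Cutting Planes.** The axioms are the given inequalities together with $x_i\ge0$, $1-x_i\ge0$, $0\ge0$ and $1\ge0$. There are two rules:

- *Addition:* from $f\ge0$ and $g\ge0$, infer $f+g\ge0$.
- *Division:* from $ch+a\ge0$, where $h$ is a form and $0\le a<c$ are integers, infer $h\ge0$.

Multiplication by $c\ge1$ takes at most $2\log c$ additions. A refutation ends in $-1\ge0$.

**Stabbing Planes.** A refutation is a binary tree. Each internal node queries a form $f$, and its children assume $f\ge0$ and $-f-1\ge0$, respectively. Each leaf gives a nonnegative rational combination of the axioms and the assumptions on its path that equals $-1\ge0$.

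The *rank* of a leaf is zero. The rank of an internal node is the larger rank of its children, plus one if their ranks are equal. A tree of rank $\rho$ has at least $2^\rho$ leaves.

**Resolution over Linear Equations.** A line of R(lin) is a disjunction of equations $f=0$, with coefficients written in **unary**. The axioms are $(x_i=0)\vee(x_i=1)$ and, for each clause, the disjunction of $\ell=1$ over its literals $\ell$. From $A\vee(f=0)$ and $B\vee(g=0)$, one may infer $A\vee B\vee(f\pm g=0)$. One may also weaken a line or delete a false constant equation. A refutation ends in the empty disjunction.

**Resolution over Inequalities and Equations.** A line of R(CP) is a disjunction of inequalities (Krajíček, 1998). The CP rules act on one disjunct of each premise and retain the others. The system also has weakening, deletion of $-1\ge0$, and the axioms $(f\ge0)\vee(-f-1\ge0)$.

We write R(CP,=) for the extension that also allows equations with binary coefficients and the inference rules of R(lin). It has two conversions: $f=0$ yields $f\ge0$ and $-f\ge0$, and these two together yield $f=0$. Conversions also retain the other disjuncts. The *width* of a refutation is the largest number of disjuncts in a line.

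*Remark 3.1.* A CP refutation has width one. Also, R(CP,=) derives each axiom of R(lin) in $O(n)$ steps by splitting on literals, so it polynomially simulates R(lin).

## 4 Cutting Planes Simulates High-Precision Branching

We first show that the overhead of replacing branches by cuts depends on the number of digits in the coefficients, rather than on their magnitude.

**Theorem 4.1.** *If a system of integer inequalities in 0–1 variables has an SP refutation of size $S$ and rank $\rho$, then it has a CP refutation of size $S^{O(\rho+1)}$. In particular, it has one of size $S^{O(\log S)}$.*

Since SP polynomially simulates CP (Beame et al., 2018), the two systems are quasi-polynomially equivalent.

Bounded rank already covers an important class of cuts. A *split cut* is an inequality $h\ge0$ that follows linearly from earlier inequalities on each side of some query $f$. A split-cut refutation lists such cuts, with their queries and multipliers, and ends in $-1\ge0$.

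**Corollary 4.2.** *CP polynomially simulates split-cut refutations of 0–1 systems, with no restriction on coefficients.*

Appendix C contains both proofs.

**Why does the magnitude disappear?** CP can discharge an assumption that defines a face of the current polytope. Fleming et al. use this to sweep through one side of a query $f$, one value of $f$ at a time. We sweep through the prefixes of $f$ instead. Once $f^{(j+1)}\ge-N$ is known, (1) gives $f^{(j)}\ge-2N$. Removing just $N$ faces restores the bound $-N$, and by (2) each of these faces lies on the negative side of the original query.

**Implications.** If a system requires CP size $\Lambda$, then it requires SP size $2^{\Omega(\sqrt{\log\Lambda})}$. Hence every lower bound of the form $2^{n^{\Omega(1)}}$ for CP extends to general branching, whatever technique proves it.

## 5 Low-Precision Equations Suffice for High-Precision Cuts

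The refutations built in Section 4 still contain large numbers. We now show that disjunctions of equations make such numbers unnecessary.

**Theorem 5.1.** *If a CNF has an R(CP,=) refutation of size $S$ and width $w$, then it has an R(lin) refutation of size $S^{O(w)}$ whose coefficients have magnitude $N^{O(1)}$. In particular, R(lin) polynomially simulates CP with arbitrary coefficients.*

Thus $O(\log N)$ bits per coefficient suffice, however large the original coefficients are. With polylogarithmically many bits, we can also remove the dependence on width.

**Theorem 5.2.** *If a CNF has an R(CP,=) refutation of size $S$, then it has an R(lin) refutation of size $2^{(\log S)^{O(1)}}$. Hence the two systems are quasi-polynomially equivalent.*

Appendix D contains both proofs.

**How are large inequalities represented?** The residue of $f^{(j)}$ modulo a small number $Q$ can be read from a form with small coefficients. When $Q$ is a power of two, this form is the sum of a block of $\log Q$ digit columns. Reading from the most significant end, the first residue outside $U$ determines the sign of $f$. Each sign therefore has one of $O(J)$ certificates, and each certificate is a conjunction of low-precision conditions.

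A wide line has too many combinations of certificates. For Theorem 5.2, we compute signs by hashing and binary search. The refutation itself establishes that one hash function works for all of its inequalities.

**Implications.** The separation given by $1+\sum_i2^ix_i=0$ has no CNF counterpart, since every CNF that is easy for CP is easy for R(lin). The refutation in Theorem 5.1 also remains valid modulo every prime larger than its coefficients. It therefore gives a simulation over prime fields of polynomial size.

## 6 Conclusion

We have applied the low-precision method for iterated addition to proofs about 0–1 programs. General branching and cutting are quasi-polynomially equivalent at every coefficient size. On CNFs, disjunctions of unary equations simulate cutting polynomially and branching quasi-polynomially.

## 7 Limitations

We do not decide whether Theorems 4.1 and 5.2 can be made polynomial. We also do not show that CP can reduce its own coefficients, the question of Buss and Clote (1996), because Theorem 5.1 changes the proof system. Our arguments use the bounds $0\le x_i\le1$ and concern proof size rather than proof search. The comparison with earlier work reflects the literature known to us and may miss very recent results.

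## References

- P. Beame, N. Fleming, R. Impagliazzo, A. Kolokolova, D. Pankratov, T. Pitassi, R. Robere. 2018. Stabbing planes. *ITCS*.
- S. Buss, P. Clote. 1996. Cutting planes, connectivity, and threshold logic. *Archive for Mathematical Logic*.
- V. Chvátal. 1973. Edmonds polytopes and a hierarchy of combinatorial problems. *Discrete Mathematics*.
- W. Cook, C. Coullard, G. Turán. 1987. On the complexity of cutting-plane proofs. *Discrete Applied Mathematics*.
- D. Dadush, S. Tiwari. 2020. On the complexity of branching proofs. *CCC*.
- G. Feng, K. Yang, Y. Gu, X. Ai, S. Luo, J. Sun, D. He, Z. Li, L. Wang. 2024. How numerical precision affects arithmetical reasoning capabilities of LLMs. arXiv:2410.13857.
- N. Fleming, M. Göös, R. Impagliazzo, T. Pitassi, R. Robere, L.-Y. Tan, A. Wigderson. 2021. On the power and limitations of branch and cut. *CCC*.
- M. Gläser, M. Pfetsch. 2024. Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. *SODA*.
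- M. Goldmann, J. Håstad, A. Razborov. 1992. Majority gates vs. general weighted threshold gates. *Computational Complexity*.
- O. Goldreich, S. Goldwasser, S. Micali. 1986. How to construct random functions. *JACM*.
- K. Hansen, V. Podolskii. 2010. Exact threshold circuits. *CCC*.
- T. Hofmeister. 1996. A note on the simulation of exponential threshold weights. *COCOON*.
- R. Impagliazzo, S. Mouli, T. Pitassi. 2020. The surprising power of constant depth algebraic proofs. *LICS*.
- O. Korten. 2021. The hardest explicit construction. *FOCS*.
- J. Krajíček. 1998. Discretely ordered modules as a first-order extension of the cutting planes proof system. *Journal of Symbolic Logic*.
- N. Nisan. 1993. The communication complexity of threshold gates. *Combinatorics, Paul Erdős is Eighty*.
- J. Paris, A. Wilkie, A. Woods. 1988. Provability of the pigeonhole principle and the existence of infinitely many primes. *Journal of Symbolic Logic*.
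- F. Part, I. Tzameret. 2021. Resolution with counting: dag-like lower bounds and different moduli. *Computational Complexity*.
- P. Pudlák. 2000. Proofs as games. *American Mathematical Monthly*.
- R. Raz, I. Tzameret. 2008. Resolution over linear equations and multilinear proofs. *Annals of Pure and Applied Logic*.
- A. Schrijver. 1980. On cutting planes. *Annals of Discrete Mathematics*.

## A Related Work

### A.1 Proof Systems for Integer Programming

**Branching and Cutting.** The closest work to Theorem 4.1 is Fleming et al. (2021). We take from it the sweep through faces and the recursion that duplicates only the simpler subtree. Lifting cuts from a face goes back to Chvátal (1973) and Schrijver (1980), and is also central to Dadush and Tiwari (2020). Our contribution is the choice of faces. Gläser and Pfetsch (2024) obtained lower bounds for general branching through interpolation, without simulating it in CP.

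**Reasoning with Equations.** The closest work to Section 5 is Raz and Tzameret (2008), which also develops the elementary counting used in Lemma B.3. Impagliazzo et al. (2020) handle large-coefficient CP by bitwise arithmetic in polynomial calculus with many layers of extension variables. R(lin) has no extension variables.

### A.2 Low-Precision Computation

**Prefixes and Carries.** Our starting point is the iterated-addition algorithm of Feng et al. (2024), which builds on classical carry lookahead. Truncated weights and their residues also appear in simulations of threshold gates (Goldmann et al., 1992; Hofmeister, 1996). Hansen and Podolskii (2010) decompose a threshold function into polynomially many exact threshold functions. These results represent functions, whereas a proof simulation must also derive the relations between the representations.

**Hashing and Games.** Evaluating a threshold by hashing and binary search is due to Nisan (1993). Lemma B.6 is the weak pigeonhole argument of Paris et al. (1988), in the tree form of Goldreich et al. (1986) used by Korten (2021). We describe refutations as games, following Pudlák (2000).

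## B Technical Lemmas

### B.1 Technical Lemmas for Cutting Planes

Give each addition *cost* $1$ and each division by $c\ge2$ cost $\lceil\log c\rceil$. Axioms are free. Addition at most doubles the largest norm, and division does not increase it. Hence a derivation has size polynomial in its cost and the size of its axioms.

**Lemma B.1.** *If a form $h$ is nonnegative on $[0,1]^n$, then $h\ge0$ has a derivation of cost $O(N\log(\|h\|+2))$.*

*Proof.* Let $\mu\ge0$ be the minimum of $h$ on the cube, which is an integer. Then

$$h=\mu\cdot1+\sum_{i\ge1:\,a_i>0}a_ix_i+\sum_{i\ge1:\,a_i<0}|a_i|(1-x_i).$$

Each multiple is obtained by doubling and adding. ∎

**Lemma B.2.** *Suppose that $\Gamma\cup\{-g\ge0\}$ has a refutation of cost $\kappa$. Then $\Gamma\cup\{g\ge0\}$ derives $g-1\ge0$ at cost at most $4\kappa+2$.*

*Proof.* We replace each line $h\ge0$ by $h+Mg\ge0$, where the integer $M\ge0$ depends on the line.

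- The assumption $-g\ge0$ gets $M=1$ and becomes $0\ge0$. All other axioms get $M=0$.
- At an addition, the two values of $M$ add.
- At a division, we have $ch+a+Mg\ge0$. Put $M'=\lceil M/c\rceil$ and add $cM'-M<c$ copies of $g\ge0$, at cost at most $2\lceil\log c\rceil$. Division then gives $h+M'g\ge0$.

This costs at most $3\kappa$ and ends in $Mg-1\ge0$ with $M\le2^\kappa$. Adding $g\ge0$ gives $(M+1)(g-1)+M\ge0$. Dividing by $M+1$, if $M>0$, costs at most $\kappa+1$. ∎

### B.2 Technical Lemmas for the Residue Game

Fix a CNF, a modulus $Q\ge32N$ and an arity $k$. We identify residues modulo $Q$ with integers in $(-Q/2,Q/2]$. Their absolute values satisfy the triangle inequality for addition modulo $Q$.

A *fact* consists of a tuple of at most $k$ forms and a set of allowed tuples of residues. Prover holds a set of facts, called her *memory*, which is initially empty. In each move she lists at most $k$ forms, and Adversary assigns a residue $[f]$ to each listed form. The answer is *legal* if it meets three conditions:

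- **(L1)** $[f]+[g]\equiv[h]\pmod Q$ whenever $f+g=h$ and all three forms are listed.
- **(L2)** If $\|f\|\le2N$, then $[f]$ lies between the minimum and maximum of $f$ on the cube. Also, $[g_C]\ge0$ for every listed clause form. Note that $\|g_C\|\le2N$.
- **(L3)** It satisfies every fact in memory whose forms are all listed.

Prover may then forget facts, and may add any facts on listed forms that the answer satisfies.

A *strategy* is a finite rooted acyclic graph. Each node carries a memory and a list, and has a permitted successor for every legal answer. Thus a play ends only when no legal answer exists.

**Lemma B.3.** *A strategy with at most $T$ nodes and at most $T$ facts per node yields an R(lin) refutation of size $\mathrm{poly}(T,(NQ)^k)$, with coefficients of magnitude $(NQ)^{O(k)}$.*

*Proof.* We use five derivations. Each has size polynomial in the unary size of the objects involved.

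1. *Combination.* From lines $E\vee(g_i=v_i)$, repeated addition and subtraction give $E\vee(\sum c_ig_i=\sum c_iv_i)$.
2. *Elimination.* From $A\vee(g=u)$ and $B\vee(g=v)$ with $u\ne v$, subtraction and deletion give $A\vee B$.
3. *Range.* We can derive $\bigvee_v(g=v)$, where $v$ runs from the minimum to the maximum of $g$. Start from $0=0$, obtained by subtracting a Boolean axiom from itself, and add one term $\pm x_i$ at a time. For each term, treat $x_i=0$ and $x_i=1$ separately, then eliminate these two equations.
4. *Cases.* Let $I$ be a nonempty finite set of integers. Suppose that we have $A\vee\bigvee_{u\in I\setminus\{v\}}(g=u)$ for every $v\in I$. Start from any of these lines. Each remaining disjunct $g=v$ can be removed by repeated elimination against the line that omits $v$. This gives $A$.
5. *Divisibility.* From $A\vee(Qu=c)$, where $u$ is a form and $Q\nmid c$, we can derive $A$. For each value $v$ in the range line of $u$, turn $u=v$ into $Qu=Qv$ and eliminate. Then apply Cases.

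Put $W=NQ$. Let $\bar f$ be $f$ with its coefficients reduced into $\{0,\dots,Q-1\}$, so that $0\le\bar f<W$ on the cube. Encode the negation of a fact on $(f_1,\dots,f_m)$ as the disjunction of the equations

$$\sum_iW^{i-1}\bar f_i=\sum_iW^{i-1}v_i,\tag{4}$$

taken over all $v\in\{0,\dots,W-1\}^m$ whose residues are not allowed. For a node $X$, let $D_X$ be the disjunction of the negations of its facts. We derive the lines $D_X$ in reverse topological order.

Let $f_1,\dots,f_m$ be the list at $X$. Fix $v\in\{0,\dots,W-1\}^m$ and put

$$E_v=\bigvee_i\ \bigvee_{0\le u<W,\ u\ne v_i}(\bar f_i=u).$$

Range and weakening give $E_v\vee(\bar f_i=v_i)$ for every $i$. We derive $D_X\vee E_v$ according to the answer $v\bmod Q$.

- **It violates (L1).** The form $\bar f+\bar g-\bar h$ is $Q$ times a form, but its assigned value is not divisible by $Q$. Combination and Divisibility give $E_v$.
- **It violates (L2) at $f=f_i$.** Take the line $\bigvee_a(f=a)$ over the values permitted by (L2). For an ordinary form, this is its range line. For $g_C$, add each disjunct $\ell=1$ of the clause to the range line of the sum of its other literals. Now subtract each $f=a$ from $\bar f=v_i$. Since $\bar f-f$ is $Q$ times a form and $Q\nmid v_i-a$, Divisibility leaves $E_v$.
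- **It violates (L3).** Combination gives $E_v$ together with an equation (4) that belongs to $D_X$.
- **It is legal, with successor $Y$.** Start from $D_Y$. For each new fact, Combination gives the value of the left side of (4), with side disjunction $E_v$. By uniqueness of base-$W$ expansions, this value differs from every value in the fact's negation. Elimination removes that negation.

In each case, weakening gives $D_X\vee E_v$. Applying Cases to one coordinate of $v$ at a time gives $D_X$. At the root, $D_X$ is empty. There are at most $W^k$ tuples per node and $W^k$ equations per fact, which gives the stated bounds. ∎

We use two conventions below. To *record* an answer means to store its value and keep its form on all later lists until the record is discarded. Prover *obtains* something if every play either reaches it or ends for lack of a legal answer.

### B.3 Technical Lemmas for Signs

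Introduce propositional variables $p_f$ for $f\ge0$ and $q_f$ for $f=0$. The *sign axioms* are:

- **Sum:** $\neg p_f\vee\neg p_g\vee p_{f+g}$.
- **Split:** $p_f\vee p_{-f-1}$.
- **Unit:** $\neg p_{-1}$, and $p_f$ for $f\in\{0,1,x_i,1-x_i,g_C\}$.
- **Eq:** the three clauses expressing $q_f\leftrightarrow(p_f\wedge p_{-f})$.

**Lemma B.4.** *An R(CP,=) refutation of size $S$ and width $w$ yields an ordinary resolution refutation of the sign axioms with $\mathrm{poly}(S)$ clauses and width $O(w)$. Its forms have $O(S)$-bit coefficients.*

*Proof.* Replace each disjunct by its variable. It suffices to derive each rule as an implication in constant width, since we can then resolve it against the premises. Weakenings can be removed at the end.

The axioms, addition, the conversions and deletion of $-1\ge0$ are immediate. The implications $q_f\wedge q_g\to q_{f\pm g}$ follow from constantly many Sum and Eq axioms.

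Doubling and adding gives $p_f\to p_{cf}$ in $O(\log c)$ steps, and hence $p_c$ for every constant $c\ge0$. Sum and $\neg p_{-1}$ give $\neg p_f\vee\neg p_{-f-1}$. These yield $\neg p_c$ for $c<0$, and so $\neg q_c$ for $c\ne0$.

For division, Split, multiplication and the constant $c-1-a\ge0$ give

$$\neg p_h\ \to\ p_{-h-1}\ \to\ p_{-ch-c}\ \to\ p_{-ch-a-1}\ \to\ \neg p_{ch+a}.\qquad∎$$

Let $\mathcal F$ contain the forms of this resolution refutation and their negatives. Choose $J=O(S)$ so that all their coefficients lie in $[-2^J,2^J)$. Write $r_j(f)=[f^{(j)}]$.

By (L2), $|r_J(f)|\le N$. By listing constantly many extra forms from (1) and (3), Prover can enforce the following congruences modulo $Q$:

$$r_j(f)\equiv2r_{j+1}(f)+\delta,\qquad0\le\delta\le N,\tag{5}$$

$$r_j(f+g)\equiv r_j(f)+r_j(g)+\delta',\qquad0\le\delta'\le N.\tag{6}$$

Here $\delta'=0$ when $j=0$. If $|r_{j+1}(f)|<Q/8$, then (5) is an equality of integers. In that case,

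$$r_{j+1}(f)\ge0\Rightarrow r_j(f)\ge0,\qquad r_{j+1}(f)<-N\Rightarrow r_j(f)<-N.\tag{7}$$

A *certificate* for $f$ has an *exit level* $e\in\{-1,\dots,J\}$ and contains the facts $r_i(f)\in U$ for all $i>e$. If $e\ge0$, it also contains either $r_e(f)\ge0$ or $r_e(f)<-N$. Its *sign* is $1$ if it contains $r_e(f)\ge0$, and $0$ otherwise.

There are $2J+3$ certificates for $f$. Prover obtains one by *scanning* $r_J(f),r_{J-1}(f),\dots$ until an answer leaves $U$ or the levels run out. We interpret $p_f$ as this sign and $q_f$ as $p_f\wedge p_{-f}$.

**Lemma B.5.** *If the certificates in memory falsify a sign axiom, then Prover can end the play using $O(JQ^3)$ further nodes and constant arity.*

*Proof.* An Eq axiom cannot be falsified. For any other axiom, Prover asks for the residues of its forms at levels $j=J,\dots,0$. She keeps only the previous level recorded, and enforces (5) and, where applicable, (6).

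We show by induction that all these residues have absolute value at most $2N$. Suppose that this holds above level $j$. Then the residues at level $j$ have absolute value at most $5N$. Since $16N<Q$, (6) is an equality of integers. The certificates and (7) also give:

- a form of sign $1$ has $r_j\ge-N$, and $r_j\ge0$ if $j=0$;
- a form of sign $0$ has $r_j\le-1$.

**Sum.** Here $f$ and $g$ have sign $1$, and $f+g$ has sign $0$. By (6), $r_j(f+g)\ge-2N$ and $r_j(f),r_j(g)\le N-1$, so the induction continues. At level zero, $r_0(f+g)=r_0(f)+r_0(g)\ge0$, which is impossible.

**Split.** Here $f$ and $g=-f-1$ both have sign $0$. Every prefix of $-1$ equals $-1$, so $r_j(f)+r_j(g)\ge-1-N$. Both residues therefore lie in $[-N,-1]$. At level zero their sum is $-1$, which is impossible.

**Unit.** Every prefix has norm at most $2N$, so (L2) gives the bound directly. At level zero, (L2) contradicts the sign.

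In each case, no legal answer exists by level zero. ∎

### B.4 Technical Lemmas for Choosing a Hash Function

A *test* is a decision tree that queries residues and then accepts or rejects. Prover *runs* it by asking its queries and recording the answers. She *stores* it by holding, for every rejecting branch, the fact that the answers on that branch do not all occur. By (L3), a stored test cannot reject when it is run.

After an accepting run, Prover can store the test. She lists each rejecting branch in turn together with the recorded run. The two disagree at the query where they diverge, so she may add the fact. She can then discard the run. **The stored facts do not depend on which accepting branch occurred.**

**Lemma B.6.** *For each $a\in\{0,1\}^b$, let $F(a)\in\{0,1\}^{b+1}$ be a fixed function of the residues of at most $K$ forms determined by $a$. Prover can obtain, for some $\sigma\in\{0,1\}^{b+1}$, the memory*

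$$\mathrm{Avoid}(\sigma)=\{F(a)\ne\sigma:\ a\in\{0,1\}^b\}.$$

*She uses arity $\mathrm{poly}(b,K)$ and $2^{\mathrm{poly}(b,K,\log Q)}$ nodes and facts.*

*Proof.* Define $G(a)$ by putting $a_0=a$, writing $F(a_{t-1})=(a_t,\beta_t)$ for $t=1,\dots,b$, and setting

$$G(a)=(G_0(a),G_1(a))=(a_b,\ \beta_1\cdots\beta_b).$$

Prover can try to invert $G$ at any target by inverting $F$ successively $b$ times. To invert $F$ at $\sigma$, she tries every $a$ and stores $F(a)\ne\sigma$ after each failure. If all candidates fail, she has $\mathrm{Avoid}(\sigma)$ and stops. Otherwise she forgets the failures and records the residues that witness success. It remains to show that inversions cannot always succeed.

For $s=s_1\cdots s_m$, let $\mathrm{bit}(a,s)$ be the first bit of $G_{s_m}(\cdots G_{s_1}(a))$. For $y\in\{0,1\}^b$, put $\Delta(y)=1-\mathrm{bit}(y,y)$. Say that $a$ *covers* a string $v$ of length at most $b$ if Prover stores all the tests

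$$\mathrm{bit}(a,s)=\Delta(vs),\qquad s\in\{0,1\}^{b-|v|}.$$

Each test has depth at most $2b^2K$. Prover covers $v$ recursively.

- If $|v|=b$, she evaluates $\Delta(v)$, chooses an $a$ with that first bit, and stores the test.
- Otherwise she obtains covers $a'$ of $v0$ and $a''$ of $v1$, and inverts $G$ at $(a',a'')$ to get $a$. Given the recorded witnesses, each run of a test for $a$ contains a run of a stored test for $a'$ or $a''$ with the same outcome. She can therefore run and store all tests for $a$. She then forgets the two earlier covers and the witnesses.

For the empty string $v$, the test with $s=a$ reads $\mathrm{bit}(a,a)=1-\mathrm{bit}(a,a)$ and cannot accept. Thus no legal play completes the recursion.

A node is specified by the recursion stack, the loop counters and the recorded residues. These take $\mathrm{poly}(b,K,\log Q)$ bits and determine the memory. The recursion and its loops only advance, so the graph is acyclic. ∎

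## C Proofs for Section 4

### C.1 Proof for Theorem 4.1

Choose $J=O(S)$ so that both $f$ and $-f-1$ have coefficients in $[-2^J,2^J)$ for every query $f$. We first give an algorithm that removes one branch, and then apply it throughout the tree.

> **Algorithm 1: Prefix sweep**
>
> **Input:** a CP refutation $\Pi$ of $\Gamma\cup\{-f-1\ge0\}$.
> **Output:** a CP derivation of $f\ge0$ from $\Gamma$.
>
> 1. Derive $f^{(J)}+N\ge0$.
> 2. For $j=J-1,\dots,0$:
>    - Derive $f^{(j)}+2N\ge0$.
>    - For $m=2N,\dots,N+1$, tighten $f^{(j)}+m\ge0$ to $f^{(j)}+m-1\ge0$.
> 3. For $m=N,\dots,1$, tighten $f+m\ge0$ to $f+m-1\ge0$.

**Lemma C.1.** *There is a number $A=\mathrm{poly}(N,J)$ such that, if $\kappa\ge A$ and $\Pi$ has cost at most $\kappa$, then Algorithm 1 can be carried out at cost at most $11N(J+1)\kappa$.*

*Proof.* Step 1 follows from Lemma B.1. By (1), the first inequality of each round is the sum of $d_j\ge0$ and two copies of $f^{(j+1)}+N\ge0$.

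For a tightening, put $g=f^{(j)}+m$, so that $g\ge0$ is already available. Equation (2) gives

$$-f-1=2^j(-g)+\bigl(2^jm-1-\tau_j\bigr).\tag{8}$$

The last bracket is nonnegative on the cube. In Step 2 we have $m\ge N$, so it is at least $2^jN-1-N(2^j-1)=N-1$. In Step 3 we have $j=0$ and $\tau_0=0$, so it equals $m-1$.

By (8) and Lemma B.1, the assumption $-g\ge0$ derives $-f-1\ge0$. Let $A\ge1$ bound the cost of this derivation, of Step 1, and of the first inequality of each round. Appending $\Pi$ refutes $\Gamma\cup\{-g\ge0\}$ at cost at most $2\kappa$. Lemma B.2 then derives $g-1\ge0$ at cost at most $8\kappa+2\le10\kappa$.

There are $N(J+1)$ tightenings. The remaining steps cost at most $(J+1)\kappa$. ∎

*Proof of Theorem 4.1.* For a node $u$, let $\Gamma_u$ consist of the given system and the assumptions on the path to $u$. Let $\lambda(u)$ be the number of leaves below $u$, and let $\rho(u)$ be its rank. Put $B=11N(J+1)$.

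At a leaf, clearing denominators derives $-c\ge0$ for some integer $c\ge1$, and division gives $-1\ge0$. Enlarge $A=\mathrm{poly}(S)$ to bound this cost as well. We claim that $\Gamma_u$ has a CP refutation of cost at most

$$A\,\lambda(u)\,B^{\rho(u)}.$$

This holds at the leaves. An internal node $u$ has a child $v$ with $\rho(v)\le\rho(u)-1$. Call its other child $v'$. After exchanging $f$ and $-f-1$ if necessary, $v$ assumes $-f-1\ge0$.

Apply Lemma C.1 to the refutation of $\Gamma_v$. This derives $f\ge0$, after which we append one copy of the refutation of $\Gamma_{v'}$. The total cost is at most

$$B\cdot A\lambda(v)B^{\rho(v)}+A\lambda(v')B^{\rho(v')}\le A\lambda(u)B^{\rho(u)}.$$

At the root, the cost and hence the size are $S^{O(\rho+1)}$. Finally, $\rho\le\log S$. ∎

### C.2 Proof for Corollary 4.2

Process the cuts in order. For a cut $h\ge0$ obtained by splitting on $f$, query $h$. On the side $-h-1\ge0$, query $f$. Both resulting nodes are leaves, because each linearly implies $h\ge0$. On the side $h\ge0$, continue with the next cut, or end with a leaf if $h=-1$.

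The resulting SP tree has polynomial size. It is a path with attached subtrees of rank one, so its rank is at most two. Theorem 4.1 applies. ∎

## D Proofs for Section 5

Fix the resolution refutation of Lemma B.4. In both proofs, Prover walks from its empty clause to an axiom, always remaining at a falsified clause.

### D.1 Proof for Theorem 5.1

Take $Q=32N$ and a sufficiently large constant arity. At a clause $D$, Prover holds one certificate for each form needed to evaluate $D$, and their signs falsify $D$.

If $D$ is a resolvent, she scans any further forms needed to evaluate the resolved variable. One premise is now falsified. She moves to it and forgets the certificates that it does not need. At an axiom, she applies Lemma B.5.

A node is specified by a clause, $O(w)$ certificates, a level and constantly many residues. There are therefore

$$\mathrm{poly}(S)\,(2J+3)^{O(w)}\,Q^{O(1)}=S^{O(w)}$$

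nodes, each with $\mathrm{poly}(S)$ facts. The graph is acyclic because the resolution refutation is. Lemma B.3 gives the claimed size and coefficient bounds. ∎

### D.2 Proof for Theorem 5.2

We first give an algorithm that computes a sign with few queries and prove that it agrees with the certificates. We then use it in the walk.

**Parameters.** Enlarge $J$ to $2^L-1$, where $L=O(\log S)$. Choose $K=O(\log S)$ so that

$$2^{K-1}\ge|\mathcal F|\,(J+2)\,2^L\cdot2K.\tag{9}$$

Put $Q=2^{L+5}N(2K)^L$ and $\theta_t=Q/2^{t+3}$. Then $\theta_0=Q/8$ and $\theta_L=4N(2K)^L$.

A *seed* $\sigma$ consists of matrices $M_1,\dots,M_L\in\{0,1\}^{K\times2K}$. Write its bit length as $b+1=2K^2L$.

**Hash trees.** For $f\in\mathcal F$ and $0\le j\le J+1$, label a complete binary tree of height $L$ by vectors of $K$ forms.

- Leaf $i\in\{0,\dots,J\}$ has label $(f^{(i)},0,\dots,0)$ if $i\ge j$, and the zero vector otherwise.
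- A node of height $t\ge1$ has label $M_tz$, where $z$ is the concatenation of its children's labels.

A node of height $t$ is *quiet* if every residue of its label has absolute value below $\theta_t$. Otherwise it is *loud*. Level $j$ *passes* if the root of the tree for $(f,j)$ is quiet, and *fails* otherwise. Level $J+1$ passes without any query.

> **Algorithm 2: Sign of $f$ under seed $\sigma$**
>
> 1. If level $0$ passes, put $j=j^+=0$.
> 2. Otherwise use binary search to find a failing level $j$ such that $j^+=j+1$ passes.
> 3. Output $1$ if $r_j(f)\ge0$, and $0$ otherwise.

This is a decision tree of depth $O(KL)$.

**Encoding bad seeds.** An *index* specifies a form $f\in\mathcal F$, a level, an internal node $u$ of the corresponding tree, and a column $c\in\{1,\dots,2K\}$. If $u$ has height $t$, the index also specifies the entire seed except column $c$ of $M_t$. By (9), there are at most $2^{K-1}\cdot2^{b+1-K}=2^b$ indices. We encode them by distinct strings in $\{0,1\}^b$.

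An index $a$ determines the concatenated label $z$ of the children of $u$, and hence the forms

$$y_\nu=\sum_{c'\ne c}M_t[\nu,c']\,z_{c'},\qquad\nu=1,\dots,K.$$

Define $F(a)$ by completing the missing column: its entry in row $\nu$ is $0$ if $|[y_\nu]|<\theta_t$, and $1$ otherwise. Unused strings map to the zero seed. This map satisfies the hypothesis of Lemma B.6.

**Lemma D.1.** *Suppose that Prover holds $\mathrm{Avoid}(\sigma)$ and has recorded a run of Algorithm 2 on $f$. Then she can obtain a certificate for $f$ whose sign equals the output.*

*Proof.* She scans $f$ and obtains a certificate with exit level $e$. Let $j$ and $j^+$ be the levels in the recorded run.

**Case 1: $e<j$.** If level $0$ passed, then $j=0$ and $e=-1$. Thus $r_0(f)\in U$, and both signs are $0$.

Otherwise level $j$ failed, so some entry of its root has a residue of absolute value at least $\theta_L$. This entry is a sum of at most $(2K)^L$ forms $f^{(i)}$ with $i\ge j$, counted with repetition. The certificate puts each of their residues in $U$. Prover asks for successive partial sums, keeping only the last one recorded. By (L1), the full sum has a residue of absolute value at most $N(2K)^L<\theta_L$. This contradicts the record, so the play ends.

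**Case 2: $e\ge j$.** Prover asks for $r_e(f),\dots,r_j(f)$ in order and enforces (5). If $|r_i(f)|<Q/8$ whenever $j<i\le e$, then (7) shows that the two signs agree.

Otherwise she records a level $i>j$ with $|r_i(f)|\ge\theta_0$. Since $i\ge j^+$, leaf $i$ is loud in the tree for $(f,j^+)$, whose root is recorded as quiet. She asks for and records all labels on the path between them. This gives a quiet node $u$, of some height $t$, with a loud child.

Let $z$ be the concatenated label of the children of $u$. Choose a recorded entry $z_c$ with $|[z_c]|\ge\theta_{t-1}=2\theta_t$. Let $a$ be the index formed from $f$, $j^+$, $u$, $c$ and $\sigma$. Prover now lists its forms $y_1,\dots,y_K$.

Entry $\nu$ of the label of $u$ is $y_\nu+M_t[\nu,c]z_c$, and its residue has absolute value below $\theta_t$. If $M_t[\nu,c]=0$, this says that $|[y_\nu]|<\theta_t$. If $M_t[\nu,c]=1$, then (L1) and the triangle inequality give $|[y_\nu]|>\theta_t$. Hence $F(a)=\sigma$. This violates $\mathrm{Avoid}(\sigma)$, so the play ends. ∎

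*Proof of Theorem 5.2.* Prover first obtains $\mathrm{Avoid}(\sigma)$ by Lemma B.6 and keeps it for the rest of the play. She evaluates $p_f$ by Algorithm 2, and $q_f$ as $p_f\wedge p_{-f}$.

At a clause $D$, she stores for each literal the test that this literal evaluates to false. Her memory therefore depends only on $\sigma$ and $D$, regardless of the width of $D$. At a resolvent, she evaluates the resolved variable, stores the corresponding test and moves to the falsified premise.

At an axiom, she reruns Algorithm 2 on its constantly many forms and keeps the runs recorded. The stored tests force the outputs to falsify the axiom. Lemma D.1 supplies certificates with the same signs, and Lemma B.5 ends the play.

After the seed has been chosen, a node is specified by $\sigma$, a clause, loop counters, constantly many certificates and polylogarithmically many recorded residues. Since $b$, $K$, $L$ and $\log Q$ are all $(\log S)^{O(1)}$, this description has $(\log S)^{O(1)}$ bits. The arity is also $(\log S)^{O(1)}$. Each stored test contributes $2^{(\log S)^{O(1)}}$ facts, and the graph is acyclic as before.

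Lemma B.3 now yields an R(lin) refutation of size $2^{(\log S)^{O(1)}}$. The converse simulation is Remark 3.1. ∎
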